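# Convergence Speed and the Strategy Complexity of Mean Payoff in Countable MDPs

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider countable Markov decision processes (MDPs) with the objective that the $\liminf$ of the mean payoff is non-negative. Mayr and Munday showed that winning almost surely can require both a step counter and a reward counter. We determine how slowly the mean payoff must converge for this to happen.

Let $\varphi$ be nondecreasing and unbounded. A strategy *wins at speed* $\varphi$ if, for every $\delta>0$, it sees a mean payoff below $-\delta$ after step $n$ with probability $e^{-\Omega(\varphi(n))}$. For bounded rewards the critical speed is $\log n\,\log\log n$. If some strategy wins at a speed with $\varphi(n)/(\log n\,\log\log n)\to\infty$, then either counter alone suffices to win almost surely. Moreover, for every $\delta>0$, a memoryless deterministic strategy then attains $\liminf\ge-\delta$ almost surely. For every other $\varphi$, there is an MDP with rewards in $\{-1,0,1\}$ that can be won at speed $\varphi$, but where every strategy with one of the counters and finite memory loses almost surely. For unbounded rewards, the critical speed for a step counter alone is $n\log n$.

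## 1 Introduction

**Background.** In an MDP, a controller and chance together produce an infinite path in a graph whose transitions carry rewards. Let $T_n$ be the sum of the first $n$ rewards. The mean payoff objective asks that $\liminf_n T_n/n\ge0$. In finite MDPs it has optimal memoryless deterministic (MD) strategies [14].

Mayr and Munday [9, 10] determined its strategy complexity in countably infinite MDPs. It suffices to know the time $n$ (a *step counter*) and the sum $T_n$ (a *reward counter*). Neither counter can be replaced by finite memory, even if the objective can be won almost surely.

**Speed of convergence.** The counterexamples in [9] balance risks whose series barely converge, so their winning strategies settle down very slowly. In a finite MDP, by contrast, an almost surely winning MD strategy has exponentially small deviation probabilities. There are also infinite MDPs where MD strategies fail but either counter alone will do [9, Appendix A]. This suggests a question.

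*How slowly must the mean payoff converge before both counters are needed?*

It is not obvious that any speed helps, since a fast strategy may owe its speed to a careful use of the whole history.

**Our contribution.** We show that sufficiently fast strategies can always be simplified, and we locate the threshold exactly. Table 1 lists the results.

| Rewards | Speed $\varphi$ | Almost surely winning strategies |
|---|---|---|
| bounded | $\varphi(n)/(\log n\,\log\log n)\to\infty$ | SC alone suffices, and so does RC alone (Theorem 11) |
| bounded | any other | neither SC+F nor RC+F suffices (Theorem 5) |
| arbitrary | $\varphi(n)/(n\log n)\to\infty$ | SC alone suffices (Theorem 15) |
| arbitrary | any other | SC alone does not suffice (Theorem 6) |

*Table 1. Strategy complexity in the class of countable MDPs that can be won at speed $\varphi$ from a given initial state. SC is a step counter, RC a reward counter and F arbitrary finite memory. The upper bounds use deterministic strategies and allow infinite branching. The lower bounds hold against randomized strategies in finitely branching acyclic MDPs.*

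Thus, for bounded rewards, deviation probabilities that decay faster than every polynomial are not enough, while a decay of $n^{-\log n}$ is. Above the threshold, even MD strategies come within any $\delta>0$ of the required mean payoff. No recurrence or compactness is assumed, only that one strategy is fast. Theorem 13 extends the step counter result, with additional finite memory, to fast strategies that lose with positive probability.

The upper bound for bounded rewards assigns a credit to each state. The credit is derived from a utility function whose risk aversion decreases at a rate fitted to the given strategy. The lower bound uses truncated St. Petersburg lotteries, for which a finite memory can certify only a small part of the income.

**Related work.** The closest work is [9, 10]. From there we take the encodings of counters into states, and the pattern of a random choice followed by a controlled choice that must match it. The sequel [11] treats $\limsup$ and $\liminf$ point payoffs. For non-stochastic games on infinite graphs, Ohlmann and Skrzypczak [12] prove that $\liminf T_n/n>0$ is positional, and Bose et al. [3] study when a step counter suffices. Hansen, Ibsen-Jensen and Neyman [6] bound the growth of memory in finite stochastic games. We are not aware of earlier thresholds for strategy complexity in terms of convergence speed.

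Classical results on stationary strategies for average reward assume recurrence, Lyapunov conditions or bounds on relative values [5, 15]. Exponential utilities are known to go well with stationary strategies [7, 2], whereas general utilities are handled by adding the accumulated reward to the state [1]. Our proof combines the minimal credits of energy games [4] with Pratt's comparison of risk aversions [13]. Wang [16] proves lower bounds for deterministic approximate counting that are related in spirit to Lemma 4.

## 2 Preliminaries

**Markov decision processes.** We use the model of [9]. An MDP $\mathcal M$ has a countable set $S$ of states, each either *controlled* or *random*, and an initial state $s_0$. Every state has at least one successor, and each transition $s\to s'$ has a reward $r(s,s')\in\mathbb R$. A random state $s$ has a distribution $P(s)$ on its successors. We omit transitions of probability zero.

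We write $s_n$ for the state of a run after $n$ steps and $T_n$ for its total reward at that time. A run is *winning* if $\liminf_n T_n/n\ge0$.

**Strategy classes.** A strategy $\sigma$ maps each partial run ending in a controlled state to a distribution on the successors. It induces a probability measure $\mathcal P_{s,\sigma}$ on runs from $s$, with expectation $\mathcal E_{s,\sigma}$. We drop $s$ if $s=s_0$.

An MD strategy fixes one successor for each controlled state. A strategy with a *step counter and $k$ modes* has a memory with $k$ values. It draws its move and its next mode from a distribution that depends on the current state, the current mode and $n$. At a random state, the next mode may also depend on the successor. A strategy with a *reward counter and $k$ modes* sees $T_n$ instead of $n$. If $k=1$ we speak of step counter strategies and reward counter strategies.

As in [9], $S(\mathcal M)$ and $R(\mathcal M)$ are the countable MDPs whose states are the reachable pairs $(s_n,n)$ and $(s_n,T_n)$, respectively. Their MD strategies are the deterministic step counter and reward counter strategies of $\mathcal M$. We specify their rewards when we use them.

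**Speeds.** Logarithms are natural, and $\ell(n):=\log n\,\log\log n$ for large $n$.

**Definition 1.** A *speed* is a nondecreasing unbounded function $\varphi:\mathbb N\to(0,\infty)$. A strategy $\sigma$ *wins at speed* $\varphi$ if for every $\delta>0$ there is $c>0$ such that, for all large $n$,
$$\mathcal P_\sigma(\exists t\ge n.\ T_t<-\delta t)\le e^{-c\varphi(n)}.$$

**Remark 2.** Such a strategy wins almost surely. Conversely, every almost surely winning strategy wins at some speed. Indeed, choose $n_1<n_2<\dots$ such that the probability above is at most $e^{-j}$ for $\delta=1/j$ and $n=n_j$, and let $\varphi=j$ on $[n_j,n_{j+1})$.

## 3 When is one counter not sufficient?

### 3.1 Bounded rewards

We build a chain of finite acyclic gadgets. In each gadget the controller receives random incomes and must often make a payment. A strategy that knows its income can almost always afford to pay. A strategy with finite memory cannot be sure that it can.

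The *depth* of a state is the length of a longest path to it from $s_0$. All rewards are in $\{-1,0,1\}$, so the depth bounds both the time and the absolute total reward on arrival. One transition with reward $0$ leads from $s_0$ to the first gadget.

**Lotteries.** The lottery $Y$ of *level* $d\ge10$ takes the value $2^i$ with probability $2^{-i}$ for $1\le i\le d$, and the value $0$ with probability $2^{-d}$. Every value has probability at least $2^{-d}$, and
$$\mathcal E(Y)=d,\qquad y\,\mathcal P(Y\ge y)\le2\quad\text{for every value }y.\tag{1}$$

**Rounds.** A round has a type (I or II), a level $d$, a number $m\ge1$ of draws and an even *unit* $u\ge2$. Let $w:=mu$. The round consists of $m$ independent draws of the lottery, followed by a controlled choice to *pay* or *pass*. A draw is a random state with one outgoing path for each value, and these paths merge again. The paths are as follows.

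| | Type I | Type II |
|---|---|---|
| draw with value $y$ | $yu$ steps with reward $+1$, then $(2^d-y)u$ with $0$ | $(y+1)u$ steps with reward $0$ |
| pay | $dw/2$ steps with $-1$ | $2w$ steps with $-1$, then $2w$ with $+1$ |
| pass | $dw/2$ steps with $0$ | $4w$ steps with $0$ |

So the income is reward in type I and time in type II. If a round starts at depth at most $w$, then it ends by time $2^{d+1}w$.

**Stages.** A stage of level $d$ and *size* $b\ge3d$ is a sequence of $J$ rounds of level $d$ with $m$ draws each, where
$$J:=2^{b-d},\qquad m:=\lfloor (b-d)/(2d)\rfloor .$$
The first unit is twice the depth of the first state of the stage. The unit is multiplied by $2^{d+1}$ after every round. Hence every round starts at a depth that is at most its own $w$.

The states record the number of payments made so far in the stage, by using one copy of each round for each possible number. The stage *succeeds* if at least $J/2$ payments are made, and *fails* otherwise.

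**Gadgets.** A gadget has a type, two levels $H\ge L\ge10$ and a size $b\ge 3H$. In type I we require $H=L$. The gadget contains stages of this type and size with levels $H,H-1,\dots,L$, and it is entered at level $H$.

A successful stage leads to the exit, which is the entry of the next gadget. A failed stage of level $d>L$ leads to the stage of level $d-1$. A failed stage of level $L$ leads to the exit through a *penalty* path. If this path starts at depth $q$, it has $2Lq$ steps with reward $0$, then $2q$ steps with $-1$, then $2q$ steps with $+1$.

The depth of the exit is at most that of the entry multiplied by
$$(2L+5)\prod_{d=L}^H 2b\cdot 2^{(d+1)2^{b-d}}.$$
We have $\sum_{d\ge10}(d+1)2^{-d}<1/2$. So, for fixed $L$, $H$ and entry depth,
$$\text{the exit has depth at most }2^{2^b}\text{ for all large }b.\tag{2}$$

Let $\sigma^*$ be the strategy that pays exactly when the draws of the current round sum to at least $dm/2$.

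**Lemma 3.** *Under $\sigma^*$ the mean payoff is at least $0$ in stages of type I, at least $-4/d$ in stages of type II and level $d$, and at least $-1/L$ on a penalty path. For every $d$ there is $c_d>0$ such that, for all large $b$, a stage of level $d$ and size $b$ fails with probability at most $\exp(-c_d\,b\,2^b)$.*

*Proof.* In type I, every payment is covered by the income of its round. Rounds of type II and penalty paths have total reward $0$. So the total reward is non-negative, except during type II payments and penalties. During such a payment it is at least $-2w$, and at least $dw/2$ steps have passed. In the negative part of a penalty it is at least $-2q$, and at least $2Lq$ steps have passed.

By Hoeffding's inequality, $\sigma^*$ passes in a round with probability at most $\exp(-4^{-d}m)$. The rounds are independent, so the stage fails with probability at most $2^J\exp(-4^{-d}mJ/2)$. Finally, $J=2^{b-d}$, and $m\ge b/(4d)$ for large $b$. ∎

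**Lemma 4.** *Let $L=10k$ and $H\ge L$. The following holds for all large $b$. Consider a gadget of type I and a strategy with a step counter and $k$ modes, or a gadget of type II and a strategy with a reward counter and $k$ modes. Given any partial run to the entry and any mode there, a mean payoff of at most $-2^{-L-1}$ occurs in the gadget with probability at least $1/2$.*

*Proof.* Call such a mean payoff a *dip*.

*Reduction to deterministic strategies.* All paths from the entry to a given state inside a stage have the same length in type I, and the same total reward in type II. Given the partial run to the entry, the counter is therefore a function of the state, and we may ignore it.

The gadget is finite and acyclic, so the random choices of the strategy can be sampled in advance. We sample independently for each pair of a mode and a controlled state, and for each pair of a mode and a transition leaving a random state. This writes the strategy as a mixture of deterministic strategies with $k$ modes. It suffices to treat one of these.

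*Sources of dips.* Call a sequence of $m$ lottery values *poor* if its sum is at most $3km$. Paying after a poor sequence causes a dip:

- In type I, the total falls to at most $w+3kw-5kw\le-w$ by time $2^{L+1}w$.
- In type II, the total falls to at most $w-2w=-w$ by time $(3k+4)w\le 2^{L+1}w$.

The penalty also causes a dip, since the total falls to at most $-q$ by time $(2L+3)q$.

*One round.* Fix the state and the mode at the start of a round of level $d$, and let $Y_1,\dots,Y_m$ be its draws. The mode before draw $i$ is determined by $Y_1,\dots,Y_{i-1}$. Call two values of draw $i$ equivalent if they lead from this mode to the same mode at the end of the draw. Let $Y_i^-$ be the least value equivalent to $Y_i$. By induction on $i$, the sequence $(Y_i^-)$ produces the same modes at the ends of the draws as $(Y_i)$. Hence it leads to the same decision.

There are at most $k$ equivalence classes, so (1) gives
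$$\mathcal E(Y_i^-\mid Y_1,\dots,Y_{i-1})\le 2k.$$
The centred variables $Y_i^--\mathcal E(Y_i^-\mid Y_1,\dots,Y_{i-1})$ are uncorrelated and have variance at most $4^d$. By Chebyshev's inequality, $(Y_i^-)$ is poor with probability at least $1-4^d/m$.

Call the round *exposed* if some poor sequence leads to a payment. This depends only on the state and mode at its start. An exposed round contains a dip with probability at least $2^{-dm}\ge J^{-1/2}$. In a round that is not exposed, the strategy pays with probability at most $4^d/m$.

*One stage.* Call a round *clean* if no earlier round of its stage contained a dip. At most one clean round contains a dip, so the expected number of exposed clean rounds is at most $\sqrt J$. The expected number of payments in clean rounds is therefore at most $\sqrt J+4^dJ/m$. By Markov's inequality, the stage succeeds without a dip with probability at most
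$$2J^{-1/2}+2\cdot4^d/m.$$
For fixed $d$ this tends to $0$ as $b\to\infty$. So for large $b$ its sum over $L\le d\le H$ is at most $1/2$. A run without a dip avoids the penalty, and thus must succeed in some stage. ∎

**Theorem 5.** *Let $\varphi$ be a speed with $\liminf_n\varphi(n)/\ell(n)<\infty$. There is a finitely branching acyclic MDP with rewards in $\{-1,0,1\}$ such that*

- *some deterministic strategy wins at speed $\varphi$,*
- *every strategy with a step counter and finitely many modes wins with probability $0$, and*
- *every strategy with a reward counter and finitely many modes wins with probability $0$.*

*More precisely, with one counter and $k$ modes, $\liminf_n T_n/n\le-2^{-10k-1}$ almost surely.*

*Proof.* If $2^{2^b}\le n<2^{2^{b+1}}$, then $\varphi(2^{2^b})\le\varphi(n)$ and $\ell(n)\le 4b2^b$. Hence there is $C$ such that infinitely many $b$ satisfy
$$\varphi(2^{2^b})\le C\,b\,2^b.\tag{3}$$

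List the pairs of a type and a number $k\ge1$ so that each pair occurs infinitely often. The $i$-th gadget takes its type and $k$ from the $i$-th pair. It has $L=10k$, with $H=L$ in type I and $H=L+i$ in type II. Choose the sizes $b_1<b_2<\dots$ successively, so that (2), (3) and Lemma 4 hold.

Every run traverses all gadgets. For a strategy with one counter and $k$ modes, Lemma 4 applies to infinitely many of them, conditionally on the past. So almost surely the mean payoff is at most $-2^{-10k-1}$ infinitely often.

It remains to bound the speed of $\sigma^*$. Fix $\delta>0$ and let $i>4/\delta$. By Lemma 3, a mean payoff below $-\delta$ in gadget $i$ can occur in only two places. One is a type II stage of level $d<4/\delta$, which is not the first stage because $H>i$. The other is a penalty with $L<1/\delta$.

In both cases a stage of level at most $4/\delta+1$ has failed. There are finitely many such levels. So there is $c>0$, depending only on $\delta$, such that this has probability at most $\exp(-2c\,b_i2^{b_i})$ for all large $i$.

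Given $n$, let $i$ be least with $2^{2^{b_i}}\ge n$. By (2), all earlier gadgets are left before time $n$. For large $n$, (3) now gives
$$\mathcal P_{\sigma^*}(\exists t\ge n.\ T_t<-\delta t)\le\sum_{j\ge i}e^{-2c\,b_j2^{b_j}}\le e^{-c\,b_i2^{b_i}}\le e^{-(c/C)\varphi(n)}.\qquad∎$$

### 3.2 Unbounded rewards

Large rewards allow rounds of constant length, which raises the critical speed. Unlike Theorem 5, the next result does not cover additional finite memory.

**Theorem 6.** *Let $\varphi$ be a speed with $\liminf_n\varphi(n)/(n\log n)<\infty$. There is a finitely branching acyclic MDP with integer rewards that can be won at speed $\varphi$, and where every step counter strategy wins with probability $0$.*

*Proof.* A gadget now has $J\ge16$ rounds of four steps, and its states count the payments. For each round, choose an integer $w$ that bounds the absolute total reward at its start and the time at its end.

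A round begins with a random choice between two paths of length two, which then merge. Their first transitions have reward $0$ (with probability $J^{-1/2}$) and $2w$ (otherwise). Next the controller chooses between two paths of length two, whose first transitions have reward $-2w$ (pay) and $0$ (pass). The second transitions all have reward $0$.

Two more steps end the gadget. If fewer than $J/2$ payments were made, they form a penalty with rewards $-2w$ and $+2w$, for a new bound $w$ chosen in the same way. Otherwise their rewards are $0$.

By assumption, there is $C$ with $\varphi(5J)\le CJ\log J$ for infinitely many $J$. Chain gadgets with such sizes $J_1<J_2<\dots$, growing so fast that gadget $i$ ends by time $5J_i$.

The strategy that pays exactly after receiving $2w$ has a negative total only in penalties. It suffers the penalty of gadget $i$ with probability at most $2^{J_i}J_i^{-J_i/4}$. Summing over gadgets as in Theorem 5 shows that it wins at speed $\varphi$.

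Now consider a step counter strategy, and call a mean payoff of at most $-1$ a dip. The penalty causes a dip, and so does paying after receiving $0$. The time is determined by the state. So, given the start of a round, the strategy pays with a probability $\pi$ that does not depend on the draw, and a dip has probability at least $\pi J^{-1/2}$.

As in Lemma 4, the expected number of payments in clean rounds is then at most $\sqrt J$. Whatever the past, a gadget is thus traversed without a dip with probability at most $2J^{-1/2}\le1/2$. Hence there are almost surely infinitely many dips. ∎

## 4 Upper bounds

Let $\psi$ be an eventually positive function. A function $p\ge0$ is *$\psi$-negligible* if, for every $C$, we have $p(x)\le e^{-C\psi(x)}$ for all large $x$. *Negligible* means $\ell$-negligible. We will use that
$$p\text{ negligible}\quad\Longrightarrow\quad x\mapsto\sum_{n\ge\sqrt x-1}p(n)\ \text{ negligible}.\tag{4}$$
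This holds because, for every $C$, eventually $p(n)\le n^{-2}e^{-C\ell(n)}$, and because $\ell(\sqrt x-1)\ge\ell(x)/3$ for large $x$.

### 4.1 From histories to states

All our upper bounds for bounded rewards follow from one lemma, applied to different MDPs derived from $\mathcal M$.

In this subsection, $\mathcal N$ is an MDP whose rewards are at most $2$. Its states carry a *barrier* $g(s)\ge0$ and a *slack* $\eta(s)\in(0,1]$. Let $U_n$ be the total reward in $\mathcal N$ after $n$ steps, and define
$$\widehat U_n:=U_n+\sum_{i<n}\eta(s_i),\qquad D:=\sup_{n\ge0}\,\bigl(g(s_n)-U_n\bigr)\ \ge0 .$$
The *deficit* $D$ is the initial credit that a run needs in order to stay above the barrier. Fix a strategy $\sigma$, and let $S_\sigma$ be the set of states that it visits with positive probability.

A *risk aversion* is a continuous nonincreasing function $a:[0,\infty)\to(0,\infty)$. It determines
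$$A(x):=\int_0^xa(y)\,dy,\qquad V(x):=\int_0^xe^{A(y)}\,dy .$$
The function $V$ is an increasing bijection of $[0,\infty)$.

**Lemma 7.** *Suppose that $\mathcal E_\sigma V(2D)<\infty$. Then there are a credit function $\kappa:S_\sigma\to[0,\infty)$ and an MD strategy $\tau$ such that, for all $s\in S_\sigma$, $y>0$ and $n\in\mathbb N$,*
$$\mathcal P_{s,\tau}\bigl(\exists t\le n.\ g(s_t)-\widehat U_t\ge\kappa(s)+y\bigr)\le\exp\bigl(-y\,a(2\kappa(s)+2y+6n)\bigr),\tag{5}$$
$$\mathcal P_\sigma\bigl(\kappa(s_n)>U_n+y\bigr)\le\mathcal E_\sigma V(2D)\,/\,V(y).\tag{6}$$

*Proof.* Let $h$ range over the partial runs from $s_0$ that have positive probability under $\sigma$, and let $U(h)$ be the total reward of $h$. Define
$$X(h):=V^{-1}\bigl(\mathcal E_\sigma(V(2D)\mid h)\bigr),\qquad\kappa(h):=U(h)+X(h).$$
These numbers are finite. Moreover, $V(X(h))$ is the expectation of $V(X(hs'))$ over the one-step extensions $hs'$ of $h$.

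If $h$ ends in $s$, then $X(h)\ge2\max\{0,\,g(s)-U(h)\}$. This implies
$$\kappa(h)\ge g(s)\qquad\text{and}\qquad\kappa(h)\ge-U(h).\tag{7}$$
Let $\kappa(s)$ be the infimum of $\kappa(h)$ over all $h$ ending in $s$. Then $\kappa(s)\ge g(s)$, and (6) follows from Markov's inequality for $V(X(h))$. For every $h$ ending in $s$ and every extension $hs'$, we have
$$\kappa(s')-r(s,s')\le U(h)+X(hs').\tag{8}$$

*Controlled states.* For a controlled $s\in S_\sigma$, pick $h$ ending in $s$ with $\kappa(h)\le\kappa(s)+\eta(s)$. Some extension satisfies $X(hs')\le X(h)$. Put $\tau(s):=s'$. By (8),
$$\kappa(s')-r(s,s')\le\kappa(s)+\eta(s).\tag{9}$$
Under $\tau$, runs from $S_\sigma$ stay in $S_\sigma$. Elsewhere $\tau$ is arbitrary.

*Random states.* Let $s\in S_\sigma$ be random, let $z>\kappa(s)$ and let $0<\lambda\le a(2z)$. We claim that
$$\sum_{s'}P(s)(s')\,e^{\lambda\min\{\kappa(s')-r(s,s'),\,z\}}\le e^{\lambda\kappa(s)}.\tag{10}$$
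Take $h$ ending in $s$ with $\kappa(h)<z$, and put $\beta:=z-U(h)$. Then $X(h)<\beta$, and $\beta\le2z$ by (7).

Let $F(x):=e^{\lambda\min\{x,\beta\}}$. For $x<\beta$, the derivative of $F\circ V^{-1}$ at $V(x)$ is $\lambda e^{\lambda x-A(x)}$. This is positive, and it is nonincreasing because $a\ge\lambda$ on $[0,2z]$. For $x>\beta$ the derivative is $0$. So $F\circ V^{-1}$ is concave, and Jensen's inequality gives
$$\sum_{s'}P(s)(s')\,F(X(hs'))\le F(X(h))=e^{\lambda X(h)}.$$
Multiply by $e^{\lambda U(h)}$ and use (8). This bounds the left side of (10) by $e^{\lambda\kappa(h)}$. Taking the infimum over $h$ proves (10).

*The deviation bound.* Play $\tau$ from $s$. Put
$$Z_t:=\kappa(s_t)-\widehat U_t,\qquad z:=\kappa(s)+y,\qquad\lambda:=a(2z+6n),$$
and let $\nu$ be the first time with $Z_\nu\ge z$.

Suppose that $t<\min\{\nu,n\}$. If $s_t$ is controlled, then $Z_{t+1}\le Z_t$ by (9). If $s_t$ is random, then $z':=z+\widehat U_t$ satisfies $\kappa(s_t)<z'\le z+3n$, so (10) applies with $z'$ and $\lambda$. In both cases
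$$\mathcal E\bigl(e^{\lambda\min\{Z_{t+1},z\}}\mid\text{the first }t\text{ steps}\bigr)\le e^{\lambda Z_t}.$$
Hence $e^{\lambda\min\{Z_t,z\}}$, stopped at $\min\{\nu,n\}$, is a supermartingale. It follows that $e^{\lambda z}\,\mathcal P(\nu\le n)\le e^{\lambda\kappa(s)}$. Since $g\le\kappa$, this gives (5). ∎

The next lemma explains the critical speed. To make (5) summable over $n=2^j$ for every linear deviation $y$, we want $a(x)$ to be much larger than $(\log\log x)/x$. The integral of that function is asymptotic to $\ell(x)$.

**Lemma 8.** *If $x\mapsto\mathcal P_\sigma(D>x)$ is negligible, then there is a risk aversion $a$ with $\mathcal E_\sigma V(2D)<\infty$ and $x\,a(x)/\log\log x\to\infty$.*

The proof is in Appendix A.

**Corollary 9.** *Suppose that $x\mapsto\mathcal P_\sigma(D>x)$ is negligible, and let $\tau$ be the MD strategy given by Lemmas 7 and 8. Then, from every $s\in S_\sigma$, almost surely under $\tau$,*
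$$\limsup_t\ \bigl(g(s_t)-\widehat U_t\bigr)/t\le0 .$$

*Proof.* Fix $0<\varepsilon\le1/2$ and apply (5) with $n=2^j$ and $y=\varepsilon n$. For large $j$ the bound is at most $\exp(-\varepsilon n\,a(8n))\le j^{-2}$. By the Borel–Cantelli lemma, almost surely $g(s_t)-\widehat U_t<\kappa(s)+2\varepsilon t$ for all large $t$. ∎

### 4.2 Bounded rewards

We return to $\mathcal M$. The following lemma replaces the family of lines $-\delta n$ by a single sublinear curve. Its proof is also in Appendix A.

**Lemma 10.** *Let $E_n$ be events such that $n\mapsto\mathcal P_\sigma(E_n\wedge T_n<-\delta n)$ is $\psi$-negligible for every $\delta>0$. Then there are numbers $\delta_n\in(0,1]$ such that $f(n):=\sum_{i<n}\delta_i$ satisfies $f(n)\ge\sqrt n$ and $f(n)=o(n)$, and $n\mapsto\mathcal P_\sigma(E_n\wedge T_n<-f(n))$ is $\psi$-negligible.*

**Theorem 11.** *Let $\mathcal M$ be a countable MDP with bounded rewards. Suppose that some strategy $\sigma$ wins at a speed $\varphi$ with $\varphi(n)/\ell(n)\to\infty$, or just that $n\mapsto\mathcal P_\sigma(T_n<-\delta n)$ is negligible for every $\delta>0$. Then, from $s_0$:*

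1. *For every $\delta>0$, some MD strategy attains $\liminf_nT_n/n\ge-\delta$ almost surely.*
2. *Some deterministic step counter strategy wins almost surely.*
3. *Some deterministic reward counter strategy wins almost surely.*

*Proof.* After scaling, the rewards lie in $[-1,1]$, so $-T_n\le n$. Take $\delta_n$ and $f$ from Lemma 10, with $\psi=\ell$ and $E_n$ the sure event. In each part, $\sigma$ induces a strategy in $\mathcal N$, and we check the hypothesis of Corollary 9.

*Part 1.* We may assume $\delta\le1$. Let $\mathcal N$ be $\mathcal M$ with all rewards raised by $\delta/2$. Let $g=0$ and $\eta=\delta/2$. If $D>x$, then $T_n<-\delta n/2$ for some $n>x$. So $D$ has a negligible tail by (4). Corollary 9 gives the claim, because $\widehat U_t=T_t+\delta t$.

*Part 2.* Let $\mathcal N$ be $S(\mathcal M)$, where $(s,n)\to(s',n+1)$ has reward $r(s,s')+\delta_n$. Let $g=0$ and $\eta(s,n)=2^{-n}$. If $D>x$, then $T_n<-f(n)$ for some $n>x$, so $D$ has a negligible tail. Corollary 9 gives the claim, because $\widehat U_t=T_t+o(t)$.

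*Part 3.* Here time is the resource. Let $\mathcal N$ be $R(\mathcal M)$ with reward $1$ on every transition, so that $U_n=n$. Let $\eta=1$ and
$$g(s,v):=\min\{j\in\mathbb N\mid f(j)\ge-v\}.$$
This is the time from which the total reward $v$ is acceptable.

If $D>x$, then $g(s_n,T_n)>n+x$ for some $n$, and thus
$$f(n+\lfloor x\rfloor)<-T_n\le n.$$
So $T_n<-f(n)$ and $n>f(\lfloor x\rfloor)\ge\sqrt x-1$. By (4), $D$ has a negligible tail.

Corollary 9 yields an MD strategy in $R(\mathcal M)$ under which, almost surely, $g(s_t,T_t)\le3t$ for all large $t$. For these $t$ we have $T_t\ge-f(3t)$, and $f(3t)=o(t)$. ∎

**Remark 12.** No speed allows $\delta=0$ in Part 1; cf. [14, Example 8.10.2]. Let one controlled state have, for each $i\ge1$, a cycle of length two whose transitions have reward $-1/i$. Taking cycle $i$ at the $i$-th visit wins at every speed, but every MD strategy loses.

For the strict threshold, Part 1 gives a probabilistic counterpart of the positionality result in [12]. Suppose that the rewards are bounded and that $\mathcal P_\sigma(T_n<\gamma n)$ is negligible for some $\gamma>0$. Applying Part 1 to the rewards $r-\gamma$ yields an MD strategy with $\liminf_nT_n/n>0$ almost surely.

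### 4.3 Epsilon-optimal strategies

We now allow the given strategy to abandon a run by entering a set $Q$ of states, for example a losing sink. It must be unlikely to do so late. Let $\theta$ be the first time at which the run visits $Q$.

**Theorem 13.** *Let $\mathcal M$ be a countable MDP with bounded rewards, and let $v:=\mathcal P_\sigma(\theta=\infty)$. Suppose that $n\mapsto\mathcal P_\sigma(\theta=n)$ is negligible, and that so is $n\mapsto\mathcal P_\sigma(\theta>n\wedge T_n<-\delta n)$ for every $\delta>0$. Then, for every $\varepsilon>0$, some strategy with a step counter and finitely many modes wins with probability at least $v-\varepsilon$.*

*Proof.* Scale the rewards into $[-1,1]$ and apply Lemma 10 with $E_n=\{\theta>n\}$. Define $\mathcal N$ as in Part 2 of Theorem 11, with one change. A state $(s,n)$ with $s\in Q$ has barrier $4n$ and leads, with reward $0$, only to a new absorbing state. That state has reward $0$, barrier $0$ and slack $1$.

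If $D>x$, then either $x/5<\theta<\infty$, or $T_n<-f(n)$ for some $n$ with $x<n<\theta$. So $D$ has a negligible tail. Take $a$, $\kappa$ and $\tau$ from Lemmas 7 and 8.

Let $N$ be large. Since $U_N\le2N$, inequality (6) shows that under $\sigma$ the credit at time $N$ exceeds $3N$ with probability at most $\varepsilon/3$. Hence there is a finite set of partial runs of length $N$, of total probability at least $v-2\varepsilon/3$, that avoid $Q$ and end in states with credit at most $3N$. Our strategy follows $\sigma$ along the prefixes of these partial runs, which needs finitely many modes. From time $N$ on it plays $\tau$.

Start $\tau$ at time $N$ in a state with credit $\kappa\le3N$. If $Q$ is first visited after $t$ further steps, then at that moment
$$g-\widehat U_t\ge4(N+t)-3t\ge\kappa+(N+t).$$
For the range $2^jN\le N+t<2^{j+1}N$, apply (5) with $y=2^jN$ and $n=2y$. For large $N$, the probability of visiting $Q$ is thus at most
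$$\sum_{j\ge0}\exp\bigl(-2^jN\,a(20\cdot2^jN)\bigr)\le\sum_{j\ge0}\bigl(\log(2^jN)\bigr)^{-2}\le\varepsilon/3 .$$
By Corollary 9, almost all runs that avoid $Q$ are winning. ∎

A reward counter cannot replace the step counter here, by a variant of the infinitely branching example in [9]. Let a controlled state have options $i=1,2,\dots$. Option $i$ enters a losing sink $Q$ with probability $2^{-i}$, and otherwise returns with reward $0$. Rapidly increasing choices of $i$ satisfy the hypothesis with $v$ close to $1$. With only a reward counter and finitely many modes, the risk per visit is bounded below, so the sink is reached almost surely.

### 4.4 Unbounded rewards

An objective is *tail* if it is unaffected by adding or removing a finite prefix of a run. The mean payoff objective is tail.

**Theorem 14** ([8, Theorem 7]). *Consider a countable MDP with a tail objective. Suppose that every state has an $\varepsilon$-optimal MD strategy for every $\varepsilon>0$. Then some MD strategy is optimal from every state that has an optimal strategy.*

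**Theorem 15.** *Let $\mathcal M$ be a countable MDP with arbitrary real rewards. If some strategy $\sigma$ wins at a speed $\varphi$ with $\varphi(n)/(n\log n)\to\infty$, then some deterministic step counter strategy wins almost surely.*

*Proof.* Apply Lemma 10 with $\psi(n)=n\log n$. Let $\mathcal N$ be $S(\mathcal M)$, restricted to the states that $\sigma$ visits with positive probability, with the rewards at time $n$ raised by $\delta_n$. Its total reward is $U_n=T_n+f(n)$, so the winning runs are unchanged. For $W_n:=((n+1)!)^2$ we have $\sum_nW_n\,\mathcal P_\sigma(U_n<0)<\infty$.

For a partial run $h$ of length $t$ with positive probability under $\sigma$, define the finite number
$$\rho(h):=\sum_{n\ge t}\frac{W_n}{W_t}\,\mathcal P_\sigma(U_n<0\mid h).$$
Its one-step extension $h'$ satisfies
$$\mathcal E_\sigma(\rho(h')\mid h)\le\rho(h)/(t+2)^2.\tag{11}$$
Call $h$ *good* if $\rho(h)<1$. The term $n=t$ shows that then $U(h)\ge0$.

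Call a state $s$ of $\mathcal N$ good if some good partial run ends there, and let $\kappa(s)\ge0$ be the infimum of their totals. If $s$ belongs to time $t$, fix a good $h_s$ ending in $s$ with $U(h_s)\le\kappa(s)+2^{-t}$. Call $s\to s'$ *regular* if $h_ss'$ is good. In that case $s'$ is good, and the reward of the transition in $\mathcal N$ is at least $\kappa(s')-\kappa(s)-2^{-t}$. So along a run of regular transitions the total reward is bounded below, and the run is winning.

By (11) and Markov's inequality, every good controlled state has a regular transition. For the same reason, a good random state at time $t$ takes an irregular transition with probability at most $(t+2)^{-2}$. An MD strategy $\tau$ that picks regular transitions therefore wins with probability at least $1-1/(N+1)$ from every good state at time $N$.

Now take any state $s$ of $\mathcal N$, and continue $\sigma$ from a partial run of positive probability that ends in $s$. By iterating (11), the state at time $N$ is good with probability tending to $1$ as $N\to\infty$. For fixed $N$, backward induction with nearly optimal choices gives an MD strategy on the states before time $N$ that comes arbitrarily close to this probability, or exceeds it. Combine it with $\tau$ from time $N$ on. The result is an MD strategy that wins from $s$ with probability as close to $1$ as desired.

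Since $\sigma$ wins almost surely, Theorem 14 gives an almost surely winning MD strategy in $\mathcal N$. This is a deterministic step counter strategy in $\mathcal M$. ∎

## 5 Conclusion and Outlook

Consider the countable MDPs with bounded rewards that can be won at speed $\varphi$. By Theorems 5 and 11, each of the following statements about this class is equivalent to $\varphi(n)/(\log n\,\log\log n)\to\infty$:

- A step counter always suffices to win almost surely.
- A reward counter always suffices to win almost surely.
- For every $\delta>0$, some MD strategy always attains $\liminf T_n/n\ge-\delta$ almost surely.
- One counter with finite memory and randomization always suffices to win with positive probability.

For unbounded rewards we have determined the critical speed only for a step counter alone. We do not know whether additional finite memory lowers it. The corresponding question for total payoff also remains open. There, early gains and losses do not fade with time, and both our constructions rely on such fading.

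## A Missing proofs from Section 4

*Proof of Lemma 8.* Let
$$a_0(x):=\frac{\log\log(x+16)}{x+16},\qquad A_0(x):=\int_0^xa_0(y)\,dy .$$
The function $a_0$ is positive and decreases to $0$, and $A_0(x)\le\ell(x+16)$. Since $D$ has a negligible tail, we can choose $1\le x_1<x_2<\dots$, tending to infinity, such that $x_j\,a_0(x_{j+1})\le2^{-j}$ and
$$\mathcal P_\sigma(2D>x)\le x^{-2}e^{-(j+1)A_0(x)}\qquad\text{for all }x\ge x_j .$$
Define
$$a(x):=\sum_{i\ge1}a_0(\max\{x,x_i\}).$$
The series converges uniformly, so $a$ is a risk aversion. For $x\ge x_j$ we have $a(x)\ge j\,a_0(x)$. Hence $x\,a(x)/\log\log x\to\infty$.

Let $x_j\le x\le x_{j+1}$. Each term with $i\le j+1$ contributes at most $A_0(x)$ to $A(x)$. A term with $i\ge j+2$ contributes $x\,a_0(x_i)\le x_{i-1}a_0(x_i)\le2^{1-i}$. So $A(x)\le(j+1)A_0(x)+1$, and therefore
$$\mathcal E_\sigma V(2D)=\int_0^\infty e^{A(x)}\,\mathcal P_\sigma(2D>x)\,dx\le V(x_1)+e\int_{x_1}^\infty x^{-2}\,dx<\infty.\qquad∎$$

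*Proof of Lemma 10.* Choose $n_1<n_2<\dots$ such that
$$\mathcal P_\sigma(E_n\wedge T_n<-n/j)\le e^{-j\psi(n)}\qquad\text{for all }n\ge n_j .$$
Put $\delta_n:=1$ for $n<n_1$, and $\delta_n:=\max\{1/j,\,(n+1)^{-1/2}\}$ for $n_j\le n<n_{j+1}$. This sequence is nonincreasing and tends to $0$. Hence $f(n)=o(n)$, and $f(n)\ge n\delta_{n-1}\ge\sqrt n$ for $n\ge1$. For $n_j\le n<n_{j+1}$ we also have $f(n)\ge n\delta_n\ge n/j$, and so $\mathcal P_\sigma(E_n\wedge T_n<-f(n))\le e^{-j\psi(n)}$. ∎
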